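\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Maximum likelihood at and beyond criticality]{Maximum likelihood for time-dependent Hawkes processes at and beyond criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

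\begin{abstract}
We study the maximum likelihood estimator (\textsc{mle}) of a multivariate linear Hawkes process observed once over $[0,T]$, whose baseline and reproduction rate $g$ depend on $t/T$. Deschatre, Gruet and Lotz proved its asymptotic normality under the stability condition $\max g<1$. We find its limit law when this condition fails. If $g$ touches $1$ at finitely many points, with power-law contact, their central limit theorem survives exactly when $1/(1-g)$ is integrable. Otherwise faster directions appear: a contact of order $1$ gives the rate $\sqrt{T\log T}$ with a Gaussian limit, and a contact of order $\gamma>1$ gives the rate $T^{\gamma/(\gamma+1)}$ with a limit driven by a square-root diffusion. If $g$ crosses $1$, then under a tail condition and a separation condition the kernel is estimated at an explicit exponential rate, the baseline at rate $\sqrt T$, and the self-normalised \textsc{mle} is again Gaussian. As an application, we treat the exponential model with polynomial reproduction rate in all these regimes.

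\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 62F12, 62M09, 60G55.

\noindent\textbf{Keywords}: Hawkes processes, locally stationary process, criticality, maximum likelihood estimation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Consider a point process $N=(N_k)_{k\le K}$ on $[0,T]$, started empty, with intensity
\begin{equation}\label{eq:model}
\lambda_t(\vt)=\mu\Big(\frac tT,\vt\Big)+g\Big(\frac tT,\vt\Big)\int_{[0,t)}\varphi(t-s,\vt)\dif N_s .
\end{equation}
The baseline $\mu$ is a vector, the reproduction rate $g$ is a scalar, and the kernel $\varphi$ is a non-negative matrix. We normalise $\int\varphi$ to have spectral radius one at the true parameter $\vt^*$, so that the critical value of $g$ is $1$. Deschatre, Gruet and Lotz \cite[Theorem 1]{DGL} show that the ordinary \textsc{mle} converges at rate $\sqrt T$ to a Gaussian vector, projected on the tangent cone of the parameter set, provided that
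\begin{equation}\label{eq:stab}
\max_{x\in[0,1]}g(x,\vt^*)<1 .
\end{equation}
Their information matrix is the average over $x$ of the informations of the stationary processes obtained by freezing the coefficients at $x$.

A stationary model needs such a condition in order to exist. Model \eqref{eq:model} does not: it is well defined for any bounded $g$, and one reason for letting $g$ vary is to describe episodes during which the system becomes unstable. The question whether $g$ has reached $1$ cannot be addressed within \eqref{eq:stab}. Without \eqref{eq:stab}, however, the frozen processes no longer exist at the times that carry most of the information, and the moments of the intensity are unbounded in $T$.

\subsection{Contributions}
We obtain the limit law of the global \textsc{mle} without \eqref{eq:stab}. Theorem~\ref{thm:crit} treats the case where $g\le1$ and $1-g(x)\sim c_i|x-x_i|^{\gamma_i}$ at finitely many points $x_i$. It allows contacts of all orders, any dimension, non-linear parametrisations, boundary parameters, and bounded kernels with a finite first moment. Theorem~\ref{thm:super} treats the case where $g$ makes one or several excursions above $1$. The estimated reproduction ratio behaves as follows.
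\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Reproduction rate & Rate of convergence & Limit\\
\hline
$\max g<1$ (see \cite{DGL}) & $\sqrt T$ & Gaussian\\
contact of order $\gamma<1$ & $\sqrt T$ & Gaussian\\
contact of order $\gamma=1$ & $\sqrt{T\log T}$ & Gaussian\\
contact of order $\gamma>1$ & $T^{\gamma/(\gamma+1)}$ & functional of a square-root diffusion\\
$\max g>1$ & exponential & Gaussian after random normalisation\\
\hline
\end{tabular}
\end{center}
In particular, an ordinary quadratic tangency gives the rate $T^{2/3}$. Among power-law contacts, Corollary~\ref{cor:sharp} replaces \eqref{eq:stab} by a necessary and sufficient condition.

We work with the linear activation and an irreducible interaction matrix. Under \eqref{eq:stab}, the theorem of \cite{DGL} needs neither of these, nor a moment of the kernel, and we add nothing to it in that range.

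\subsection{Relation to other works and principle of the proof}
Likelihood theory for stable point processes goes back to Ogata \cite{Og} and was developed by Clinet and Yoshida \cite{CY}. Kwan, Chen and Dunsmuir \cite{KCD} allow a varying baseline, and \cite{DGL}, the closest work to ours, a varying reproduction rate. Jaisson and Rosenbaum \cite{JR} found the square-root limit of nearly unstable Hawkes processes; see \cite{GPR} for time-dependent scaling limits. Herrera-Mar\'in \cite{HM} proves consistency of the \textsc{mle} of the baseline in a time-homogeneous, heavy-tailed, nearly unstable model. Sornette \cite{So} advocates transient supercritical excursions as a model and discusses their detection. We know of no earlier limit law for the \textsc{mle} in \eqref{eq:model} when a time-dependent $g$ touches or crosses $1$.

The distinction between stable, critical and explosive asymptotics is classical for branching processes with constant coefficients \cite{WW,Ov}, as is random normalisation \cite{BS}. Autoregressions with a time-varying root close to unity are studied in \cite{BP,AL}. In our problem these regimes occur along a single trajectory of a non-Markovian process, and each informs a different part of the parameter.

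The main difficulty near a contact is that the likelihood involves ratios $\partial_\vt\lambda/\lambda$, whose denominator is typically large but may fall back to order one. Proposition~\ref{prop:collapse} resolves it: every linear filter of the process is a fixed multiple of the \emph{current} intensity, up to an error of about its square root. We prove this by a Wiener-type factorisation and an estimate that improves itself under iteration. The diffusion then comes from the total reproductive value, a standard device for general branching processes \cite{Ne}. Beyond criticality, we determine the intensity on a logarithmic scale, as is done for branching processes with immigration in \cite{CMT}, and show that the information is known shortly before it is collected. We also borrow the resolvent decomposition of \cite{JR}, the coupling of \cite{BM} as used in \cite{KCD,DGL}, and the Hellinger and Sobolev arguments of \cite{IH,CY}.

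\section{Setting}

\subsection{Model and assumptions}
The process has intensity $\lambda_t(\vt^*)$, and $\hat\vt_T$ is any measurable maximiser over $\Theta$ of
\[
\cL_T(\vt)=\sum_{k=1}^K\Big(\int_0^T\log\lambda_{k,t}(\vt)\dif N_{k,t}-\int_0^T\lambda_{k,t}(\vt)\dif t\Big).
\]
We omit the argument $\vt$ when it equals $\vt^*$, also after differentiation. We write $y^{\otimes2}=yy^\top$, $|\cdot|$ for the sum of the absolute values of the entries, $\rho$ for the spectral radius, and $\hat h(z)=\int_0^\infty e^{-zt}h(t)\dif t$.

\begin{assumption}\label{ass:reg}
The set $\Theta\subset\R^p$ is compact and convex with non-empty interior. The functions $\mu_k>0$, $g\ge0$ and $\varphi_{kl}\ge0$ are $C^3$ in $\vt$. The functions $\mu$, $g$ and their $\vt$-derivatives are jointly continuous. The kernel is piecewise continuous in $t$, and $|\partial^j_\vt\varphi(t,\vt)|\le w(t)$ for $0\le j\le3$, where $(1+t)w(t)$ is bounded and integrable. The matrix $A=\int_0^\infty\varphi(t)\dif t$ is irreducible and $\rho(A)=1$.
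\end{assumption}

The last equality is a normalisation, since a constant can be moved from $\varphi$ to $g$. Exponential and Gaussian kernels are allowed, and so are shifted power laws with exponent larger than $2$. Let $u,v$ be positive vectors with $u^\top A=u^\top$, $Av=v$ and $u^\top v=1$, and set
\[
A_1=\int_0^\infty t\varphi(t)\dif t,\qquad m=u^\top A_1v>0 .
\]
When $g(x)<1$, let $N^x$ be the stationary Hawkes process with baseline $\mu(x)$ and kernel $g(x)\varphi$. We build it from the same Poisson measures as $N$, and it is ergodic \cite{BM}. Put
\[
\lambda^x_t(\vt)=\mu(x,\vt)+g(x,\vt)\int_{(-\infty,t)}\varphi(t-s,\vt)\dif N^x_s,
\qquad
I(x)=\sum_k\E\Big[\frac{(\partial_\vt\lambda^x_{k,0})^{\otimes2}}{\lambda^x_{k,0}}\Big].
\]

\subsection{Limit law of the \textsc{mle} at criticality}
The directions that can be estimated faster than $\sqrt T$ are determined by the vectors
\[
D_k(x)=\partial_\vt g(x)+\frac1{v_k}\sum_lv_l\int_0^\infty\partial_\vt\varphi_{kl}(t)\dif t\in\R^p .
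\]

\begin{assumption}[Contact]\label{ass:contact}
One has $g\le1$, with equality at finitely many points $x_i\in[0,1]$, possibly none. There are $c_i,\gamma_i>0$ and vectors $d_{ijk}$ such that, with $j_i=\lfloor(\gamma_i-1)/2\rfloor$ and as $x\to x_i$,
\[
1-g(x)\sim c_i|x-x_i|^{\gamma_i},\qquad D_k(x)=\sum_{j=0}^{j_i}d_{ijk}(x-x_i)^j+O(|x-x_i|^{j_i+1}).
\]
\end{assumption}

The second condition is void when $\gamma_i<1$. In a polynomial model, the assumption holds for every non-constant $g\le1$.

\begin{assumption}[Identifiability]\label{ass:id}
The map $\vt\mapsto(\mu(x,\vt),g(x,\vt)\varphi(\cdot,\vt))_{x\in[0,1]}$, with kernels regarded as elements of $L^1$, separates $\vt^*$ from every other point of $\Theta$. Its differential at $\vt^*$ is injective.
\end{assumption}

We first define the normalisation. A pair $(i,j)$ with $0\le j\le j_i$ is of \emph{power type} if $2j+1<\gamma_i$ and of \emph{logarithmic type} if $2j+1=\gamma_i$. Its rate is, respectively,
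\[
\nu_{ij}=T^{(\gamma_i-j)/(\gamma_i+1)}\qquad\text{or}\qquad\nu_{ij}=\sqrt{T\log T}.
\]
For each rate $\nu$ in this list, consider the span of the $d_{ijk}$ whose rate is at least as fast as $\nu$. Within it, take the orthogonal complement of those whose rate is strictly faster, and let $\Pi_\nu$ be the orthogonal projector on this complement. Set
\[
\Pi_0=\Id-\sum_\nu\Pi_\nu,\qquad Q_T=\sqrt T\,\Pi_0+\sum_\nu\nu\,\Pi_\nu,\qquad e_{ijk}=\Pi_{\nu_{ij}}d_{ijk}.
\]
By construction,
\begin{equation}\label{eq:flag}
\Pi_0d_{ijk}=0,\qquad\nu_{ij}Q_T^{-1}d_{ijk}\to e_{ijk}.
\end{equation}

We next define the limit. Let $\mathbb I_i$ be $[0,\infty)$, $\R$ or $(-\infty,0]$ according as $x_i=0$, $0<x_i<1$ or $x_i=1$. Let $\sigma_i=2$ in the middle case and $\sigma_i=1$ otherwise. Given independent Brownian motions $B_{ik}$ on $\mathbb I_i$, let $\xi_i\ge0$ solve
\begin{equation}\label{eq:sde}
m\dif\xi_i(s)=\big(u^\top\mu(x_i)-c_i|s|^{\gamma_i}\xi_i(s)\big)\dif s+\sum_ku_k\sqrt{v_k\xi_i(s)}\dif B_{ik}(s),\qquad s\in\mathbb I_i,
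\end{equation}
with $\xi_i(0)=0$ if $x_i=0$, and with bounded mean otherwise. By the Yamada--Watanabe argument, the $L^1$ distance between two solutions contracts from time $s_0$ to time $s$ by the factor $\exp(-\frac{c_i}m\int_{s_0}^s|y|^{\gamma_i}\dif y)$. Hence $\xi_i$ is unique and is a function of $(B_{ik})_k$. For $x_i>0$ it is the limit of the solutions started from $0$ at $s_0\to-\infty$. With $E_{ik}(s)=\sum_{j:\,2j+1<\gamma_i}e_{ijk}s^j$, put
\begin{align*}
\Gamma_0&=\int_0^1\Pi_0I(x)\Pi_0\dif x+\sum_{(i,j)\text{ logarithmic}}\frac{\sigma_i\,u^\top\mu(x_i)}{c_i(\gamma_i+1)}\sum_kv_k\,e_{ijk}^{\otimes2},\\
\Delta&=\Delta_0+\sum_{i,k}\int_{\mathbb I_i}E_{ik}\sqrt{v_k\xi_i}\dif B_{ik},\qquad
\Gamma=\Gamma_0+\sum_{i,k}\int_{\mathbb I_i}E_{ik}^{\otimes2}\,v_k\xi_i\dif s,
\end{align*}
where $\Delta_0\sim\mathcal N(0,\Gamma_0)$ is independent of the $B_{ik}$.

\begin{theorem}[The critical case]\label{thm:crit}
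Grant Assumptions \ref{ass:reg} to \ref{ass:id}. The integrals above converge and $\Gamma$ is almost surely positive definite. If $Q_T(\Theta-\vt^*)$ converges to a set $H$ in the Painlev\'e--Kuratowski sense, then
\[
Q_T(\hat\vt_T-\vt^*)\longrightarrow\operatorname*{arg\,max}_{y\in H}\Big(y^\top\Delta-\frac12y^\top\Gamma y\Big)\quad\text{in law as }T\to\infty.
\]
In particular, the limit is $\Gamma^{-1}\Delta$ when $\vt^*$ is interior to $\Theta$.
\end{theorem}

If all $\gamma_i<1$, then $Q_T=\sqrt T\,\Id$, $\Gamma=\int_0^1I(x)\dif x$ and $H$ is the tangent cone. This is the conclusion of \cite[Theorem 1]{DGL}. If some $\gamma_i\ge1$ and $D_k(x_i)\ne0$, then $\Pi_0\ne\Id$ and $\sqrt T(\Id-\Pi_0)(\hat\vt_T-\vt^*)\to0$. We deduce the following criterion.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:crit}, let $\vt^*$ be interior, and suppose that for each $i$ some $D_k(x_i)$ is non-zero. Then $\sqrt T(\hat\vt_T-\vt^*)$ has a non-degenerate Gaussian limit if and only if
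\[
\int_0^1\frac{\dif x}{1-g(x)}<\infty .
\]
\end{corollary}

For $K=1$, take $u=v=1$ and let $\hat\varrho_T=g(x_1,\hat\vt_T)\int\varphi(t,\hat\vt_T)\dif t$ be the estimated reproduction ratio at $x_1$. Since $\hat\varrho_T-1=D_1(x_1)^\top(\hat\vt_T-\vt^*)+O_\Prob(1/T)$, Theorem~\ref{thm:crit} specialises as follows.

\begin{corollary}\label{cor:one}
In the setting of Corollary~\ref{cor:sharp}, let $K=1$ and suppose there is a single contact. Then, in law,
\begin{align*}
\sqrt{T\log T}\,(\hat\varrho_T-1)&\to\mathcal N\Big(0,\frac{2c_1}{\sigma_1\mu(x_1)}\Big)&&\text{if }\gamma_1=1,\\
T^{\gamma_1/(\gamma_1+1)}(\hat\varrho_T-1)&\to\frac{\int_{\mathbb I_1}\sqrt{\xi_1}\dif B_{11}}{\int_{\mathbb I_1}\xi_1\dif s}&&\text{if }1<\gamma_1\le3.
\end{align*}
\end{corollary}

\begin{remark}
In the last ratio, the numerator is not conditionally centred given the denominator. Indeed, variation of constants in \eqref{eq:sde} shows that it has positive covariance with $\xi_1(s)$ for almost every $s$. The model is therefore not locally asymptotically mixed normal.
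\end{remark}

\subsection{Limit law of the \textsc{mle} beyond criticality}
In this subsection $\vt=(a,b)\in\Theta_a\times\Theta_b$, where $\mu$ depends only on $a$, and $g,\varphi$ depend only on $b$. The true parameter is interior.

\begin{assumption}[Crossing]\label{ass:cross}
One has $g>0$ and $g(0)<1<\max g$, and $g=1$ at finitely many points. For some $\beta>0$, one has $|\partial_b^j\varphi(t,b)|\le Ce^{-\beta t}$ for $0\le j\le3$ and $b$ near $b^*$, and the equation $g(x)\rho(\hat\varphi(r))=1$ has a root $r(x)>-\beta$ for every $x$. The function
\[
G(x)=\max_{0\le y\le x}\int_y^xr(z)\dif z
\]
attains its maximum over $[0,1]$ at a single point $x_*$.
\end{assumption}

The local Malthusian exponent $r$ is continuous and has the sign of $g-1$. Let $u(x)$ and $v(x)$ be the left and right Perron vectors of $g(x)\hat\varphi(r(x))$, of norm one; they are continuous in $x$. We shall see that the intensity at time $Tx$ is $e^{TG(x)+o(T)}$. The \emph{quiet set} $\cQ$ is the interior of $\{G=0,\ g<1\}$. It differs from $\{G=0\}$ by finitely many points.

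\begin{assumption}[Separation]\label{ass:sep}
The map $a\mapsto\mu(\cdot,a)|_\cQ$ separates $a^*$ from every other point and has injective differential at $a^*$. Moreover, one of the following holds.
\begin{enumerate}
\item[(i)] Every interval $(x_*-\delta,x_*)$ contains a finite set $\mathcal Y$ such that, for some $c>0$ and all $b\in\Theta_b$,
\[
\max_{y\in\mathcal Y}\big|g(y,b)\hat\varphi(r(y),b)v(y)-v(y)\big|\ge c|b-b^*| .
\]
\item[(ii)] $K=1$, $b=(\theta,\varpi)$, $\varphi(t,b)=\theta e^{-\theta t}$ with $\theta>0$, and $g(\cdot,b)$ is the polynomial with coordinates $\varpi$ in a basis of $\R_{\mathfrak d}[X]$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (i) holds in any dimension if $\varphi$ is known and $g$ is an unknown polynomial, since the expression then equals $|g(y,b)/g(y)-1|$. It also holds for $K=1$ and $\varphi=\theta^2te^{-\theta t}$ with $\theta$ unknown, if the true polynomial $g$ is not a square, because $\sqrt g$ is then linearly independent of the polynomials. It fails in case (ii), where the growth exponent $\theta(g-1)$ does not determine $\theta$. That case requires a second-order argument.
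\end{remark}

Define
\[
I_\cQ=\sum_k\int_\cQ(\partial_a\mu_k(x))^{\otimes2}\,\E\Big[\frac1{\lambda^x_{k,0}}\Big]\dif x,\qquad
J_T=\sum_k\int_0^T\frac{(\partial_b\lambda_{k,t})^{\otimes2}}{\lambda_{k,t}}\dif t .
\]

\begin{theorem}[The supercritical case]\label{thm:super}
Grant Assumptions \ref{ass:reg}, \ref{ass:cross} and \ref{ass:sep}. Every eigenvalue of $J_T$ is $\exp(TG(x_*)+o_\Prob(T))$, and
\[
\Big(\sqrt T\,I_\cQ^{1/2}(\hat a_T-a^*),\ J_T^{1/2}(\hat b_T-b^*)\Big)\longrightarrow\mathcal N(0,\Id_p)\quad\text{in law as }T\to\infty.
\]
Moreover $2(\cL_T(\hat\vt_T)-\cL_T(\vt^*))\to\chi^2(p)$ in law.
\end{theorem}

Thus the baseline is estimated as if the kernel were known, but only from the quiet set. The time needed to recover from an excursion is lost, although $g<1$ during that time.

\section{Application to polynomial reproduction rates}
Take $K=1$, an unknown constant baseline, the kernel $\theta e^{-\theta t}$ with $\theta$ unknown, and an unknown polynomial $g$ of bounded degree. This is the univariate version of the model fitted in \cite{DGL}, with constant baseline. Let $\vt^*$ be interior, with $g$ positive, non-constant and initially subcritical. Theorem~\ref{thm:crit} applies if $\max g\le1$. Theorem~\ref{thm:super} applies if $\max g>1$, unless two excursions tie for the maximum of $G$. Apart from such ties, the limit law is therefore known for every such $g$.

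For instance, let $g(x)=\alpha-(x-\frac12)^2$ with $\frac14<\alpha<\frac54$. For $\alpha<1$ all rates are $\sqrt T$. For $\alpha=1$, the value $g(\frac12)$ is estimated at rate $T^{2/3}$, with the limit of Corollary~\ref{cor:one} and
\[
\dif\xi=\theta(\mu-s^2\xi)\dif s+\theta\sqrt\xi\dif B,\qquad s\in\R .
\]
For $\alpha>1$, one has $x_*=\frac12+\sqrt{\alpha-1}$, and both $g$ and $\theta$ are estimated at rate $\exp(\frac23\theta(\alpha-1)^{3/2}T+o_\Prob(T))$. The information on $\mu$ comes from outside $[\frac12-\sqrt{\alpha-1},\frac12+2\sqrt{\alpha-1}]$.

\section{Conclusion}
\subsection{Findings and perspectives}
In the regimes above, the \textsc{mle} needs no modification when stability fails, and no direction is estimated more slowly than $\sqrt T$. The usual Gaussian description of the likelihood persists on both sides of the critical value. It breaks down at contacts of order larger than one.

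Several cases remain outside our results. We have not treated non-linear activations, or a reproduction rate equal to $1$ on an interval. Theorem~\ref{thm:super} needs exponential tails, and needs all kernel parameters to be visible during an excursion. The latter excludes a fully unknown interaction matrix with a common kernel shape when $K\ge2$, since only its action on $v$ is then amplified. Theorem~\ref{thm:crit} has neither of these two restrictions.

\section{Proofs}

\subsection{Organisation of the proofs and notation}
We begin with three lemmas common to both regimes. Section~\ref{sec:main} deduces Theorem~\ref{thm:crit} from three propositions, which are proved in Sections~\ref{sec:collapse} and~\ref{sec:score}. Theorem~\ref{thm:super} is proved in Section~\ref{sec:super}.

Throughout, $T$ is large, the constants $c,C>0$ do not depend on $T$ or $t$, and ``w.h.p.'' means with probability tending to one. Inequalities between vectors or matrices hold entrywise, and $\|\cdot\|_q$ is the norm of $L^q(\Prob)$. We write $O_*(y_t)$ for a variable whose $L^q$ norm is at most $C_qy_t$ for every $q$. We set $\mu_t=\mu(t/T)$, $g_t=g(t/T)$, $M=N-\int_0^\cdot\lambda\dif t$ and $h\star\dif N_t=\int_{[0,t)}h(t-s)\dif N_s$, and use $\star$ likewise for functions. Finally,
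\[
X=\varphi\star\dif N,\qquad W=1+w\star\dif|N| .
\]
Then $\lambda_k(\vt)\ge c$ and $|\partial_\vt^j\lambda(\vt)|\le CW$ for $j\le3$.

We use three classical facts on a locally square-integrable martingale $\cM$ started at $0$.
\begin{enumerate}
\item[(M1)] For $q\ge2$, $\|\cM_T\|_q\le C_q(\|\langle\cM\rangle_T\|_{q/2}^{1/2}+\|\sup_t|\cM_t-\cM_{t-}|\|_q)$ (Burkholder--Rosenthal).
\item[(M2)] If the jumps are bounded by $C$, then $\Prob(|\cM_T|\ge y,\ \langle\cM\rangle_T\le z)\le2\exp(-y^2/(2z+2Cy))$ \cite[Lemma 2.1]{vdG}.
\item[(M3)] Along a sequence of vector martingales, if $\langle\cM\rangle_T\to\Sigma$ in probability with $\Sigma$ deterministic, and the conditional Lindeberg condition holds, then $\cM_T\to\mathcal N(0,\Sigma)$ \cite[Theorem II.5.1]{ABGK}.
\end{enumerate}

Let $\Psi\ge0$ be the resolvent defined by $\Psi(t,s)=g_t\varphi(t-s)+g_t\int_s^t\varphi(t-y)\Psi(y,s)\dif y$. Solving $\lambda=\mu+g\,\varphi\star\lambda+g\,\varphi\star\dif M$ gives
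\begin{equation}\label{eq:res}
\lambda_t=\mu_t+\int_0^t\Psi(t,s)\mu_s\dif s+\int_{[0,t)}\Psi(t,s)\dif M_s .
\end{equation}
We bound $\Psi$ by \emph{comparison}: a bounded function $y$ whose positive part satisfies $y^+\le g\,\varphi\star y^+$ is non-positive, by Gronwall's lemma. A deterministic function $\ell\ge1$, depending on $T$, is called a \emph{scale} if
\[
\int_0^t|\Psi(t,s)|\dif s\le C\ell_t\qquad\text{and}\qquad|\Psi(t,s)|\,\ell_s\le C\ell_t,\qquad0\le s\le t\le T .
\]

\begin{lemma}\label{lem:mom}
If $\ell$ is a scale, then $\lambda_t=O_*(\ell_t)$, and $h\star\dif N_t=O_*(1+|h|\star\ell_t)$ for any bounded $h$.
\end{lemma}
\begin{proof}
By \eqref{eq:res}, $\|\lambda_t\|_1\le C\ell_t$. If $\|\lambda_s\|_q\le C\ell_s$ for all $s$, then (M1) gives
\[
\|\lambda_t\|_{2q}\le C\ell_t+C\Big(\int_0^t|\Psi(t,s)|^2\ell_s\dif s\Big)^{1/2}+C\sup_s|\Psi(t,s)|\le C\ell_t .
\]
The second claim follows from (M1) and $\dif N=\lambda\dif t+\dif M$.
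\end{proof}

The same argument with constant coefficients and $\ell=1$ bounds all moments of $\lambda^x_0$, and of the filters of $N^x$ with bounded integrable kernels, uniformly on compact subsets of $\{g<1\}$.

\begin{lemma}\label{lem:erg}
Let $\cS\subset\{g<1\}$ be a finite union of compact intervals. Suppose that a scale satisfies $\ell_{Tx-s}\le C\pi(s)$ for $x$ in a neighbourhood of $\cS$ and $0\le s\le Tx$, where $\pi\ge1$ and $\int\pi|\varphi|<\infty$. Let $h(x,s)$ be a matrix function, continuous in $x$, with $|h(x,s)|\le h_1(s)$ for a bounded $h_1$ such that $\int\pi h_1<\infty$. Then, for $\psi$ continuous with polynomial growth,
\[
\frac1T\int_{T\cS}\psi\big(\tfrac tT,h(\tfrac tT,\cdot)\star\dif N_t\big)\dif t\to\int_\cS\E\,\psi\Big(x,\int_{-\infty}^0h(x,-s)\dif N^x_s\Big)\dif x\quad\text{in }L^1.
\]
\end{lemma}
\begin{proof}
Fix $x$ interior to $\cS$ and a sequence $T\to\infty$. Let $e_T(s)$ have coordinates $\E|\lambda_{k,Tx+s}-\lambda^x_{k,Tx+s}|$, with $\lambda=0$ at negative times. Under the coupling, this is the mean rate of the points belonging to exactly one of $N$ and $N^x$. Thus, for fixed $s$,
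\[
e_T(s)\le o(1)+g(x)\int_0^\infty\varphi(y)e_T(s-y)\dif y,\qquad|e_T(s-y)|\le C\pi(y).
\]
By Fatou's lemma, the finite vector $e=\sup_s\limsup_Te_T(s)$ satisfies $e\le g(x)Ae$. Multiplying by $u^\top$ gives $e=0$.

Let $\psi_t$ be the integrand on the left, extended by $0$ outside $T\cS$, and let $\psi^x_t$ be its stationary counterpart. Dominated convergence and the moment bounds give $\E|\psi_{Tx+s}-\psi^x_{Tx+s}|\to0$. Now write
\[
\frac1T\int\psi_t\dif t=\int_\R\frac1S\int_0^S\psi_{Tx+s}\dif s\dif x .
\]
Let $T\to\infty$, and then $S\to\infty$ using the ergodic theorem for each $N^x$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $\mathsf H_T^2(\vt)=\sum_k\int_0^T(\sqrt{\lambda_{k,t}(\vt)}-\sqrt{\lambda_{k,t}})^2\dif t$. Under Assumption~\ref{ass:reg} alone,
\[
\mathsf H^2_T(\hat\vt_T)\le4p\log(T+|N_T|)+O_\Prob(1).
\]
\end{lemma}
\begin{proof}
Let $F(\vt)=\cL_T(\vt)-\cL_T(\vt^*)+\mathsf H_T^2(\vt)$. Then $e^{F(\vt)/2}$ is the likelihood ratio of the intensities $\sqrt{\lambda_k(\vt)\lambda_k}$ with respect to $\lambda_k$, so its mean is at most one. Hence $\int_\Theta e^{F/2}\dif\vt=O_\Prob(1)$. Both $\sup W$ and $\int W\dif t$ are at most $C(T+|N_T|)$, so $F$ is Lipschitz with constant $C(T+|N_T|)^2$. As $\Theta$ is a convex body,
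\[
\int_\Theta e^{F/2}\dif\vt\ge c\,(T+|N_T|)^{-2p}e^{\max F/2}.
\]
Finally $\mathsf H_T^2(\hat\vt_T)\le F(\hat\vt_T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{sec:main}
Assumptions \ref{ass:reg} to \ref{ass:id} are in force until Section~\ref{sec:super}. Put $t_i=Tx_i$ and $L_i=T^{\gamma_i/(\gamma_i+1)}$, so that $(L_i/T)^{\gamma_i}=1/L_i$.

\begin{proposition}\label{prop:scale}
There is a scale $\ell$, Lipschitz uniformly in $T$, with
\[
\ell_t\asymp1+\sum_iL_i\big(1+|t-t_i|/L_i\big)^{-\gamma_i}.
\]
\end{proposition}

This scale satisfies
\begin{equation}\label{eq:ell}
\ell_t\le C+C\sum_i|t/T-x_i|^{-\gamma_i},\quad(1-g_t)\ell_t\le C,\quad\ell_t\le T^{1-c},\quad\ell_{t-s}\le C(1+s)\ell_t .
\end{equation}
Hence $W_t=O_*(\ell_t)$ and $(1-g_t)W_t=O_*(1)$. Also, Lemma~\ref{lem:erg} applies to every $\cS\subset\{g<1\}$ with $\pi(s)=1+s$. Let $\cA_1$ be the class of functions $h$ such that $(1+t)h$ is bounded and integrable.

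\begin{proposition}\label{prop:collapse}
For every row vector $h\in\cA_1$, every $k$ and every $\eps>0$,
\[
h\star\dif N_t=\frac{(\int h)v}{v_k}\,\lambda_{k,t}+O_*(\ell_t^\eps)\sqrt{\lambda_{k,t}} .
\]
\end{proposition}

Let $Z_k=\partial_\vt\lambda_k/\lambda_k$ and $R_k=W/\lambda_k$, so that $|Z_k|\le CR_k$. Proposition~\ref{prop:collapse} gives $R_{k,t}=O_*(T^\eps)$ for every $\eps>0$. The maximum of $R_k$ over the jump times of $N_k$ is also $O_*(T^\eps)$, since its $q$-th moment is at most $\E\int R_k^q\lambda_k\dif t$ for every $q$. Moreover, by \eqref{eq:ell},
\begin{equation}\label{eq:lyap}
T^{-2}\,\E\int_0^TR_k^4\lambda_k\dif t\le T^{-c}.
\end{equation}

\begin{proposition}\label{prop:score}
Let $\Delta_T=\sum_k\int_0^TQ_T^{-1}Z_k\dif M_k$ and $\Gamma_T=\sum_k\int_0^T(Q_T^{-1}Z_k)^{\otimes2}\lambda_k\dif t$. The pair $(\Delta,\Gamma)$ is well defined, and $(\Delta_T,\Gamma_T)\to(\Delta,\Gamma)$ in law.
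\end{proposition}

We grant these propositions and prove the theorem.

\medskip\noindent\emph{Step 1: a preliminary rate.}
Let $V_k(\vt)=\int_0^1\partial_\vt\lambda_k(\vt^*+s(\vt-\vt^*))\dif s$ and
\[
\Sigma_T^\cS(\vt)=\frac1T\sum_k\int_{T\cS}\frac{V_k(\vt)^{\otimes2}}{(\sqrt{\lambda_k(\vt)}+\sqrt{\lambda_k})^2}\dif t,
\]
so that $\mathsf H_T^2(\vt)\ge T(\vt-\vt^*)^\top\Sigma^\cS_T(\vt)(\vt-\vt^*)$. By Lemma~\ref{lem:erg}, $\Sigma_T^\cS(\vt)$ converges to its stationary analogue $\Sigma^\cS(\vt)$. The integrand is $CW^3$-Lipschitz in $\vt$, so the convergence is uniform and the limit is continuous.

Consider the compact set of pairs $(\vt,y)$ with $|y|=1$ and $\vt-\vt^*\in\R_+y$. Suppose that $y^\top\Sigma^\cS(\vt)y=0$ for such a pair and all $\cS$. Let $(\alpha(x),h(x,\cdot))$ be the derivative of $(\mu,g\varphi)$ in the direction $y$, averaged over the segment $[\vt^*,\vt]$. For almost every $x$ we then have
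\[
\alpha(x)+\int_{-\infty}^0h(x,-s)\dif N_s^x=0\quad\text{a.s.}
\]
The centred part of this variable is the integral of $h+h\star\sum_{n\ge1}(g(x)\varphi)^{\star n}$ against the compensated measure of $N^x$. That kernel must vanish, so $h(x,\cdot)=0$, and then $\alpha(x)=0$. By continuity in $x$, this contradicts Assumption~\ref{ass:id}.

Since $\Sigma^\cS$ increases with $\cS$, compactness provides one $\cS$ such that $y^\top\Sigma^\cS(\vt)y\ge c$ for all these pairs. Thus w.h.p.\ $\mathsf H_T^2(\vt)\ge cT|\vt-\vt^*|^2$ on $\Theta$. As $\E|N_T|\le T^2$, Lemma~\ref{lem:hell} gives
\begin{equation}\label{eq:prelim}
|\hat\vt_T-\vt^*|\le T^{-1/2}\log T\quad\text{w.h.p.}
\end{equation}

\noindent\emph{Step 2: positivity of $\Gamma$.}
The matrix $\Gamma$ is block diagonal with respect to the range of $\Pi_0$, the range of the logarithmic projector, and the remaining subspace. The first block is positive definite because $\int_\cS I=4\Sigma^\cS(\vt^*)$ is. So is the second, because the logarithmic $e_{ijk}$ span its space. Almost surely, each $\xi_i$ is continuous and not identically zero. On this event, a null vector of the third block is orthogonal to all the polynomials $E_{ik}$. It is then orthogonal to all $e_{ijk}$ of power type, which span the third space.

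\medskip\noindent\emph{Step 3: quadratic expansion.}
For $z=\vt-\vt^*$, Taylor's formula gives
\[
\frac{\lambda_k(\vt)}{\lambda_k}-1=z^\top Z_k+z^\top U_k(\vt)z=:f_k,\qquad|U_k|+|\partial_\vt U_k|\le CR_k,
\]
and we have
\[
\cL_T(\vt)-\cL_T(\vt^*)=\sum_k\int f_k\dif M_k+\sum_k\int\big(\log(1+f_k)-f_k\big)\dif N_k .
\]
By (M1) and \eqref{eq:ell}, the integrals of $U_k(\vt)$ and $\partial_\vt U_k(\vt)$ against $\dif M_k$ are $O_*(T^{1-c})$, uniformly in $\vt$. The Sobolev embedding of $W^{1,q}(\Theta)$ in $C(\Theta)$, for $q>p$, then gives $\sup_\vt|\int U_k\dif M_k|=O_\Prob(T^{1-c})$.

Uniformly over $|z|\le T^{-1/2}\log T$, we obtain $\int z^\top U_kz\dif M_k=o_\Prob(1)$. By \eqref{eq:lyap}, also $\int(z^\top U_kz)^2\dif N_k=o_\Prob(1)$. The maximum of $|f_k|$ over the jumps of $N_k$ is $o_\Prob(1)$, so that $\log(1+f_k)-f_k=-\frac12f_k^2(1+o_\Prob(1))$ at these times. Finally, \eqref{eq:lyap} shows that $\sum_k\int(Q_T^{-1}Z_k)^{\otimes2}\dif N_k-\Gamma_T\to0$ in $L^2$. With $y=Q_Tz$, it follows that
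\[
\cL_T(\vt)-\cL_T(\vt^*)=y^\top\Delta_T-\tfrac12y^\top\Gamma_Ty+o_\Prob(1)(1+|y|^2)
\]
uniformly over this range.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:prelim} and Steps 2 and 3, $\hat y=Q_T(\hat\vt_T-\vt^*)$ is tight. So is the maximiser $\tilde y$ of $y^\top\Delta_T-\frac12y^\top\Gamma_Ty$ over the convex set $Q_T(\Theta-\vt^*)$, which contains $0$. Hence $\hat y$ maximises this quadratic up to $o_\Prob(1)$, and strong concavity gives $\hat y-\tilde y=o_\Prob(1)$. The point $\tilde y$ is the projection of $\Gamma_T^{-1}\Delta_T$ on that set in the metric $\Gamma_T$. Such a projection depends continuously on the point, on the metric, and on the convex set under Painlev\'e--Kuratowski convergence. Proposition~\ref{prop:score} ends the proof.\qed

\subsection{Proof of Propositions~\ref{prop:scale} and~\ref{prop:collapse}}\label{sec:collapse}
Let $\cA_0$ be the class of integrable functions $f$ such that $(1+t)f$ is bounded. It contains $\cA_1$ and is stable under convolution. Writing $\bar h(t)=\int_t^\infty h$, we have
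\begin{equation}\label{eq:classes}
h\in\cA_1\ \Longrightarrow\ \bar h\in\cA_0,\qquad f\in\cA_0\ \Longrightarrow\ |f|^2\in\cA_1 .
\end{equation}

\begin{lemma}\label{lem:wiener}
The function $\sum_{n\ge1}\varphi^{\star n}$ is bounded. If $h\in\cA_1$ is a row vector with $(\int h)v=0$, then $h=f-f\star\varphi$ almost everywhere, for some $f\in\cA_0$.
\end{lemma}
\begin{proof}
Let $P=vu^\top$ and $\kappa=\bar\varphi P-\varphi\in\cA_0$. Since $AP=P$,
\[
\Id+\hat\kappa(z)=(\Id-\hat\varphi(z))(\Id+P/z).
\]
Let $\Re z\ge0$ and $z\neq0$. Then $|\hat\varphi_{kl}(z)|<A_{kl}$ whenever $A_{kl}>0$, so $\rho(\hat\varphi(z))<1$. Also $\det(\Id+P/z)=1+1/z\ne0$. At $z=0$ the left side is $\Id-A+A_1P$. If it annihilates $y$, multiplication by $u^\top$ gives $m\,u^\top y=0$. Then $Ay=y$ and $u^\top y=0$, so $y=0$.

The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that if $\kappa\in L^1$ and $\Id+\hat\kappa$ is invertible on $\{\Re z\ge0\}$, then its inverse is $\Id+\hat\kappa_1$ with $\kappa_1\in L^1$. Here $\kappa_1=-\kappa-\kappa\star\kappa_1$ is bounded. Differentiating the transforms gives $t\kappa_1=-(\delta_0+\kappa_1)\star(t\kappa)\star(\delta_0+\kappa_1)$, so $\kappa_1\in\cA_0$. From
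\[
(\Id-\hat\varphi)^{-1}=(\Id+P/z)(\Id+\hat\kappa_1)
\]
we read $\sum_{n\ge1}\varphi^{\star n}=\kappa_1+P(\Id+\int_0^\cdot\kappa_1)$, which is bounded. If $(\int h)v=0$, then $\hat hP/z$ is the transform of $-\bar hP$. Hence $f=(h-\bar hP)\star(\delta_0+\kappa_1)\in\cA_0$ has transform $\hat h(\Id-\hat\varphi)^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Let $F_i(s)=(1+(s/\Lambda-1)^2)^{-\gamma_i/2}$. Then $F_i'>0$ on $(-\infty,\Lambda)$ and $|F_i'|\le\gamma_iF_i/\Lambda$. Considering $|s|\le1$ and $|s|>1$ separately, we can fix $\Lambda$ so large that $mF_i'+\frac12c_i|s|^{\gamma_i}F_i\ge c$ on $\R$. Define
\[
\ell_t=1+\sum_iL_iF_i\big((t-t_i)/L_i\big),\qquad t\in\R .
\]
This function has the announced order. Its derivative is bounded, while $\ell''$ and $\ell'/\ell$ tend to $0$ uniformly. We claim that
\[
m\ell_t'+(1-g_t)\ell_t\ge c\quad\text{on }[0,T].
\]
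For $t/T$ in a small fixed neighbourhood of $x_i$, the $i$-th term gives this bound, and the derivatives of the other terms are $o(1)$. Outside these neighbourhoods, $\ell'=o(1)$ and $1-g\ge c$.

The range of $\Id-A$ is the orthogonal complement of $u$, so there is $v'$ with $(\Id-A)v'=mv-A_1v$. The coordinates of $f=\ell v+\ell'v'$ are positive and of order $\ell$. Since $\varphi$ has a first moment, dominated convergence gives, uniformly in $t$,
\[
\int_0^\infty\varphi(s)f_{t-s}\dif s=\ell_tv-\ell'_tA_1v+\ell'_tAv'+o(1)=f_t-m\ell'_tv+o(1).
\]
Also $(1-g_t)\ell_t'=o(1)$. Therefore
\begin{equation}\label{eq:supersol}
f_t-g_t\,\varphi\star f_t\ge\big(m\ell'_t+(1-g_t)\ell_t\big)v-o(1)\ge c\one .
\end{equation}
The function $y_t=\one+\int_0^t\Psi(t,s)\one\dif s$ solves $y=\one+g\,\varphi\star y$. Comparison gives $y\le Cf$, which is the first property of a scale.

For the second, fix $s$ and let $y_t$ be a column of $\Psi(t,s)$, with $y_t=0$ for $t<s$. It is bounded, by Lemma~\ref{lem:wiener} and $g\le1$. For $t\in[s,s+c\ell_s]$ we have $\ell_t\ge\ell_s/2$, so $y_t\le C'f_t/\ell_s$ if $C'$ is large. For later $t$, the source term satisfies $|\varphi(t-s)|\le C/\ell_s$. By \eqref{eq:supersol}, comparison applies to $y-C'f/\ell_s$ for large $C'$, and this function is non-positive.
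\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $c_h=(\int h)v/v_k$. Apply Lemma~\ref{lem:wiener} to $h$ minus $c_h$ times the $k$-th row of $\varphi$. This gives $f\in\cA_0$ such that, almost surely for each $t$,
\[
h\star\dif N_t-c_hX_{k,t}=f\star\dif M_t+f\star(\lambda-X)_t .
\]
Since $\lambda-X=\mu-(1-g)X=O_*(1)$,
\begin{equation}\label{eq:factor}
h\star\dif N_t=c_h\lambda_{k,t}+f\star\dif M_t+O_*(1).
\end{equation}
For any bounded $f$ and $0<\eps\le\frac12$, we have
\begin{equation}\label{eq:selfnorm}
f\star\dif M_t=O_*(1)\,\big(1+|f|^2\star|\lambda|_t\big)^{1/2+\eps}.
\end{equation}
Indeed, by (M2), the probability that $1+|f|^2\star|\lambda|_t\in[2^j,2^{j+1})$ and $|f\star\dif M_t|\ge y2^{j(1/2+\eps)}$ is at most $2\exp(-cy2^{j\eps})$ for $y\ge1$. It remains to sum over $j\ge0$.

Consider the statement
\[
(\mathrm P_\alpha)\qquad|h|\star|\lambda|_t=O_*(\ell_t^\alpha)\,\lambda_{k,t}\quad\text{for every }h\in\cA_1 .
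\]
It holds for $\alpha=1$, by Lemma~\ref{lem:mom}, \eqref{eq:ell} and $\lambda_k\ge c$. Suppose it holds for some $\alpha$. By \eqref{eq:classes} and \eqref{eq:selfnorm} with $\eps=\frac16$,
\[
f\star\dif M_t=O_*(\ell_t^{2\alpha/3})\,\lambda_{k,t}^{2/3}\quad\text{for every }f\in\cA_0 .
\]
Now apply \eqref{eq:factor} to the row $|h|\one^\top$ and subtract $|h|\one^\top\star\dif M$. This yields
\[
|h|\star|\lambda|_t\le C\lambda_{k,t}+\big|(f-|h|\one^\top)\star\dif M_t\big|+O_*(1),
\]
and so $(\mathrm P_{2\alpha/3})$ holds. By iteration, $(\mathrm P_\alpha)$ holds for every $\alpha>0$. Returning to \eqref{eq:selfnorm}, we find
\[
f\star\dif M_t=O_*(\ell_t^\eps)\lambda_{k,t}^{1/2+\eps}=O_*(\ell_t^{2\eps})\sqrt{\lambda_{k,t}},
\]
and \eqref{eq:factor} concludes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}\label{sec:score}
Write $x=t/T$. Fix $\delta>0$ such that the intervals $[x_i-2\delta,x_i+2\delta]$ are disjoint and contain no endpoint of $[0,1]$ other than $x_i$.

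\medskip\noindent\emph{Step 1: decomposition of the score.}
Proposition~\ref{prop:collapse} and $(1-g)W=O_*(1)$ give
\[
\partial_\vt\lambda_{k,t}=D_k(x)\lambda_{k,t}+O_*(\ell_t^\eps)\sqrt{\lambda_{k,t}} .
\]
By Assumption~\ref{ass:contact} and \eqref{eq:ell}, we may therefore write
\[
Z_{k,t}=\sum_{i}\one_{\{|x-x_i|\le\delta\}}\sum_{j=0}^{j_i}d_{ijk}(x-x_i)^j+\frac{\zeta_{k,t}}{\sqrt{\lambda_{k,t}}},\qquad\E|\zeta_{k,t}|^2\le\omega(x),
\]
where $\omega(x)=C+C\sum_i(|x-x_i|^{-1/2}+|x-x_i|^{2j_i+2-\gamma_i})$. This function is integrable, since $2j_i+3>\gamma_i$. Introduce the martingales
\[
\cM_0=\frac1{\sqrt T}\sum_k\int\Pi_0Z_k\dif M_k,\qquad
\cM_{ijk}=\frac1{\nu_{ij}}\int\one_{\{|x-x_i|\le\delta\}}(x-x_i)^j\dif M_k .
\]
By \eqref{eq:flag}, and because $\sqrt TQ_T^{-1}(\Id-\Pi_0)\to0$,
\begin{equation}\label{eq:dec}
\Delta_T=\cM_0+\sum_{i,j,k}(e_{ijk}+o(1))\cM_{ijk}+\cM',\qquad\E\langle\cM'\rangle_T\to0,
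\end{equation}
and $\Gamma_T$ is the bracket of this sum.

The expected brackets of these martingales are bounded, and are located as follows.
\begin{itemize}
\item For a pair of power type, the times $|t-t_i|>SL_i$ contribute at most $CS^{2j+1-\gamma_i}$.
\item For a logarithmic pair, the expected bracket has density at most $C/((L_i+|t-t_i|)\log T)$. Up to $o(1)$, it is carried by $\mathcal T_i=\{t\in[0,T]:L_i\log T<|t-t_i|\le T/\log T\}$.
\item For $\cM_0$, the density is at most $C\omega(t/T)/T$. The times $|t-t_i|\le T/\log T$ contribute $o(1)$.
\end{itemize}
By the Cauchy--Schwarz inequality, brackets between martingales of different types vanish in the limit. Two martingales $\cM_{ijk}$ with different $(i,k)$ are orthogonal. Lemma~\ref{lem:erg} and the domination by $\omega$ show that $\Pi_0I\Pi_0$ is integrable, and that $\langle\cM_0\rangle_T\to\int_0^1\Pi_0I\Pi_0\dif x$.

\medskip\noindent\emph{Step 2: the reproductive value.}
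Fix $i$, and write $L=L_i$ and $t^\circ=T(x_i-2\delta)^+$. Define
\[
Y_t=\int_{(t^\circ,t]}u^\top\bar\varphi(t-s)\dif N_s,\qquad X^\circ_t=\int_{[0,t^\circ]}\varphi(t-s)\dif N_s .
\]
Since $u^\top\bar\varphi(0)=u^\top$ and $\bar\varphi'=-\varphi$,
\begin{equation}\label{eq:Y}
\dif Y_t=u^\top\big(\mu_t-(1-g_t)X_t+X_t^\circ\big)\dif t+u^\top\dif M_t .
\end{equation}
We use this for $|x-x_i|\le\delta$. There $\ell\le CL$ on $[t^\circ,t]$, so $\E Y_t\le CL$. Also $\E|X_t^\circ|\le CT|\bar\varphi(\delta T)|\to0$.

\medskip\noindent\emph{Step 3: logarithmic pairs.}
Let $2j+1=\gamma_i$ and $f(t)=1/|t-t_i|$. Then $\int_{\mathcal T_i}f\dif t\sim\sigma_i\log T/(\gamma_i+1)$. Integration by parts gives $\E|\int_{\mathcal T_i}f\dif Y|\le CL\sup_{\mathcal T_i}f\to0$. The variance of $\int_{\mathcal T_i}fu^\top\dif M$ is at most $CL\int_{\mathcal T_i}f^2\dif t\to0$. Thus \eqref{eq:Y} yields
\[
\frac1{\log T}\int_{\mathcal T_i}f\,(1-g)\,u^\top X\dif t\to\frac{\sigma_i\,u^\top\mu(x_i)}{\gamma_i+1}\quad\text{in }L^1.
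\]
By Proposition~\ref{prop:collapse}, $\lambda_k=v_ku^\top X+O_*(\ell^{3/4})$. Hence $|x-x_i|^{\gamma_i}\lambda_k-(v_k/c_i)(1-g)u^\top X\to0$ in $L^1$, uniformly on $\mathcal T_i$. It follows that
\[
\langle\cM_{ijk}\rangle_T=\frac1{\log T}\int_{\mathcal T_i}f\,|x-x_i|^{\gamma_i}\lambda_k\dif t+o_\Prob(1)\to\frac{\sigma_iv_k\,u^\top\mu(x_i)}{c_i(\gamma_i+1)} .
\]

\noindent\emph{Step 4: the diffusion.}
For $t=t_i+Ls$ with $s\in\mathbb I_i$, set $\xi_i^T(s)=Y_t/(mL)$ and $\dif B_{ik}^T(s)=(L\lambda_{k,t})^{-1/2}\dif M_{k,t}$. The $B^T_{ik}$ have orthogonal martingale increments, with bracket $\dif s$ and jumps $O(L^{-1/2})$.

Replacing $\bar\varphi$ by $\bar\varphi\one_{[0,S]}\in\cA_1$ changes $Y_t$ by at most $CL\int_S^\infty|\bar\varphi|$ in mean. Apply Proposition~\ref{prop:collapse} to the truncated kernel, and let $S\to\infty$. Since $u^\top(\int\bar\varphi)v=m$, we get
\begin{equation}\label{eq:close}
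\E\big|\lambda_{k,t_i+Ls}/L-v_k\xi_i^T(s)\big|\to0\quad\text{locally uniformly in }s.
\end{equation}
Recall that $X=\lambda+O_*(1)$, that $L(1-g_t)\to c_i|s|^{\gamma_i}$, and that $(\sqrt y-\sqrt z)^2\le|y-z|$. Then \eqref{eq:Y} and \eqref{eq:close} show that $(\xi_i^T,B_i^T)$ satisfies \eqref{eq:sde}, up to an error that tends to $0$ locally uniformly in probability.

On compact intervals, the drift and bracket densities of $\xi_i^T$ are bounded in $L^2$. Its jumps are $O(1/L)$ and its mean is bounded. So $(\xi_i^T,B_i^T)$ is tight with continuous limit points. In any limit point, $B_i$ is a Brownian motion for the joint filtration. By \cite[Theorem 2.2]{KP}, stochastic integrals converge jointly with their integrands and integrators when the latter are martingales with bounded expected brackets. Every limit point therefore solves \eqref{eq:sde} and has bounded mean. It starts from $0$ if $x_i=0$. By uniqueness, it is the function $\xi_i$ of $B_i$.

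\medskip\noindent\emph{Step 5: joint convergence.}
Apply (M3) to the vector formed by $\cM_0$, the logarithmic $\cM_{ijk}$, and finitely many increments of the $B_{ik}^T$. By Steps 1 and 3 its bracket has a deterministic block diagonal limit. The Lindeberg condition follows from \eqref{eq:lyap} for $\cM_0$, and the other jumps tend to $0$ uniformly. Hence the first two groups contribute $\Delta_0$ to the limit of \eqref{eq:dec}, independently of the $B_{ik}$. By Step 4, this convergence is joint with that of the $\xi_i^T$.

For a pair of power type, $\nu_{ij}=L_i(L_i/T)^j$, so that $\cM_{ijk}=\int s^j\sqrt{\lambda_k/L_i}\dif B^T_{ik}$. By \eqref{eq:close} and \cite[Theorem 2.2]{KP}, its restriction to $|s|\le S$ converges to $\int_{|s|\le S}s^j\sqrt{v_k\xi_i}\dif B_{ik}$, jointly with the brackets and with the preceding variables. The bound $CS^{2j+1-\gamma_i}$ of Step 1 passes to the limit by Fatou's lemma. Letting $S\to\infty$ ends the proof.\qed

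\section{Proof of Theorem~\ref{thm:super}}\label{sec:super}
Assumptions \ref{ass:reg}, \ref{ass:cross} and \ref{ass:sep} are now in force. Put $n_T=e^{TG(x_*)}$. We write $U\lessapprox V$ if, for every $\eps>0$, the inequality $U\le e^{\eps T}V$ holds w.h.p., simultaneously for all values of the time and parameter arguments. Let $\widetilde W=1+e^{-\beta\cdot}\star\dif|N|$. For $b$ near $b^*$, the intensity $\lambda(\vt)$ and its first three derivatives are bounded by $C\widetilde W$.

\begin{lemma}\label{lem:growth}
For every $k$,
\[
e^{TG(t/T)}\lessapprox\lambda_{k,t}\le C\widetilde W_t\lessapprox e^{TG(t/T)},\qquad\E|\lambda_t|\le e^{TG(t/T)+o(T)} .
\]
Moreover, Lemma~\ref{lem:erg} applies to every $\cS\subset\cQ$ with $h(x,\cdot)=g(x)\varphi$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} Fix $\eps>0$, and let $\beta'=-\min r\in(0,\beta)$. Put
\[
\mathcal E(t,s)=\exp\int_s^t(r(y/T)+\eps)\dif y,\qquad\ell_t=1+\int_0^t\mathcal E(t,s)\dif s,\qquad f_t=\mathcal E(t,0)v(t/T).
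\]
No row of $\varphi$ vanishes, so $g(x)\hat\varphi(r(x)+\eps)v(x)\le(1-2c)v(x)$ for all $x$. By dominated convergence, $g\,\varphi\star f\le(1-c)f$. Since $|\varphi(t-s)|\le C\mathcal E(t,s)$, comparison gives $|\Psi(t,s)|\le C\mathcal E(t,s)$. As $r$ is bounded, $\mathcal E(t,s)\ell_s\le C\ell_t$. So $\ell$ is a scale, and
\[
\ell_{t-s}\le Ce^{\beta's}\ell_t,\qquad\ell_t\le(1+T)e^{TG(t/T)+\eps T}.
\]
This proves the bound on the mean. Markov's inequality and a union bound then give
\begin{equation}\label{eq:counts}
|N|((t-1,t])\lessapprox e^{TG(t/T)}.
\end{equation}
The bound on $\widetilde W$ follows, because $G(y)\le G(x)+\beta'(x-y)$ for $y\le x$.

On a compact subset of $\cQ$, there is $\delta>0$ such that $G(x-\delta)=0$ and $r\le-c$ on $[x-\delta,x]$. Hence $\int_y^xr\le-c\delta(x-y)$ for all $y\le x$. For small $\eps$, $\ell_{Tx}$ is thus bounded there, and Lemma~\ref{lem:erg} applies with $\pi(s)=e^{\beta's}$.

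\emph{Lower bound on counts.} Fix a small $\eps>0$. Choose $\delta<\eps$ such that $r$ varies by at most $\eps$ over distances $\delta$. Let $C_0=2+\max|r|$, and let $t=Tx$ satisfy $G(x)>C_0\eps$. Choose $y\in[\delta,x]$ maximising $\int_y^x(r-2\eps)$, and put $\widetilde G(z)=\int_y^z(r-2\eps)$ for $z\in[y,x]$. Then $\widetilde G\ge0$ and $\widetilde G(x)\ge G(x)-C_0\eps>0$. In particular $r(y)\ge2\eps$. Extend $\widetilde G$ by $0$ on $[y-\delta,y]$, so that $\widetilde G'\le r-\eps$ on $[y-\delta,x]$.

Define the row vector $\psi_s=\eta\,e^{-T\widetilde G(s/T)}u(s/T)^\top$ on $[T(y-\delta),t]$, and $\psi_s=0$ elsewhere. We have $u(z)^\top g(z)\hat\varphi(r(z)-\eps)\ge(1+c)u(z)^\top$ for all $z$. Truncate this Laplace integral at a large lag $S$, and then take $\eta$ small; both choices are independent of $t$ and $T$. For large $T$ we get, with exponentials taken entrywise,
\[
\psi_s\le\int_s^t(1-e^{-\psi_z})\,g_z\,\varphi(z-s)\dif z\qquad\text{for }s\le t-S .
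\]
Integration against $\dif N_s$ gives $\int_{[0,t-S]}\psi\dif N\le\int(1-e^{-\psi})(\lambda-\mu)\dif z$. The likelihood ratio $\exp(-\int\psi\dif N+\int(1-e^{-\psi})\lambda\dif z)$ has mean at most one. Therefore
\[
\E\exp\Big(-\int_{(t-S,t]}\psi\dif N\Big)\le\exp\Big(-\int(1-e^{-\psi})\mu\dif z\Big)\le e^{-cT},
\]
where the last step uses $\widetilde G=0$ on $[y-\delta,y]$. On $(t-S,t]$ we have $\psi\le Ce^{-T\widetilde G(x)}$. By a union bound, w.h.p.
\begin{equation}\label{eq:lowcounts}
|N|((t-S,t])\ge e^{TG(t/T)-C_0\eps T}\quad\text{for all integers $t$ with }G(t/T)>C_0\eps .
\end{equation}

\emph{From counts to intensities.} Choose $\varphi_0\le\varphi$ such that, whenever $A_{kl}>0$, the entry $(k,l)$ is a positive multiple of the indicator of a bounded open interval. The other entries are zero. Each $N_l$ is a unit Poisson process run with the clock $\int_0^\cdot\lambda_l$, which w.h.p.\ stays below $e^{CT}$. A Poisson variable of mean $n$ is at most $n/2-T^2$ with probability at most $e^{-T^2}$. A union bound over intervals with integer endpoints shows that, w.h.p., $N_l(\mathcal I)\ge\frac12\int_{\mathcal I}\lambda_l-2T^2$ for every interval $\mathcal I$.

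Since $g\ge c$ and $\lambda_k\ge c$, we obtain $\varphi_0\star\dif N\le C\lambda$ and $\varphi_0\star\lambda\le CT^2\lambda$. Hence $\varphi_0^{\star n}\star\dif N\le(CT^2)^n\lambda$ for all $n$. The convolution along a cycle of the interaction graph is positive on an open interval, and the multiples of this interval cover a half-line. By irreducibility and compactness, there are $n_0$ and $S'$ such that all entries of the continuous function $\sum_{n=2}^{n_0}\varphi_0^{\star n}$ exceed $c$ on $[S',S'+S+1]$. Thus
\[
\lambda_{k,t}\ge cT^{-2n_0}|N|\big((t-S'-S-1,t-S']\big).
\]
Use \eqref{eq:lowcounts} where $G>2C_0\eps$, and $\lambda_k\ge c$ elsewhere. As $\eps$ is arbitrary, the lower bound follows.
\end{proof}

In particular $|N_T|\lessapprox n_T$, and Doob's inequality gives $\sup_t|M_t|\lessapprox n_T^{1/2}$.

\begin{lemma}\label{lem:sep}
Uniformly in $b\in\Theta_b$, one has $|b-b^*|\,n_T\lessapprox\int_0^T|\lambda_t(a^*,b)-\lambda_t|\dif t$.
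\end{lemma}
\begin{proof}
The function $r$ has finitely many zeros and $x_*$ is the only maximiser of $G$. So there is an interval $(x_-,x_*)$ on which $G'=r>0$ and $G(y)=\max_{[0,y]}G$.

\emph{Case (i).} Take $\mathcal Y$ in this interval. Fix $y\in\mathcal Y$ and $0<\eps<r(y)/2$. Let $\delta$ be so small that $[y-\delta,y+\delta]\subset(x_-,x_*)$ and $|r-r(y)|\le\eps/2$ there. Put
\[
\chi(t)=e^{-r(y)(t-Ty)-\eps|t-Ty|}\one_{\{|t-Ty|\le\delta T\}},\qquad z=\int\chi\dif N\in\R_+^K .
\]
By Lemma~\ref{lem:growth}, $e^{TG(y)}\lessapprox|\int\chi\lambda\dif t|$, whereas $|\int\chi\dif M|+|\int\chi\mu\dif t|\lessapprox e^{TG(y)/2+C\delta T}$. For small $\delta$, the last two terms are thus $o_\Prob(|z|)$, and $e^{TG(y)}\lessapprox|z|$.

Let $h(x,\cdot)$ be either $g(x)\varphi$ or one of the kernels $(g(x,b)\varphi(\cdot,b)-g(x)\varphi)/|b-b^*|$. These are uniformly bounded and uniformly equicontinuous in $x$. By Fubini's theorem,
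\[
\int\chi(t)\;h(\tfrac tT,\cdot)\star\dif N_t\,\dif t=\int\Big(\int_0^\infty\chi(s+s')\,h\big(\tfrac{s+s'}T,s'\big)\dif s'\Big)\dif N_s .
\]
For $|s-Ty|\le\delta T/2$, the inner integral is $\chi(s)(\hat h(y,r(y))+O(\eta))$, where $\eta$ can be made arbitrarily small by decreasing $\eps$ and $\delta$. For other $s$, it is bounded by $C\chi(s\vee T(y-\delta))$. We have $\chi(s)e^{TG(s/T)}\le e^{TG(y)-\eps|s-Ty|/2}$, and $G\le G(y-\delta)$ on $[0,y-\delta]$. By \eqref{eq:counts}, these other $s$ contribute $\lessapprox e^{TG(y)-\eps\delta T/4}$. So w.h.p.\ the displayed expression is $\hat h(y,r(y))z+O(\eta|z|)$, uniformly in $h$.

The choice $h=g\varphi$ gives $z=g(y)\hat\varphi(r(y))z+O(\eta|z|)$. Since the Perron eigenvalue is simple, $z=|z|(v(y)+O(\eta))$. Take $\eta$ small compared with the constant in (i). The other choices of $h$ then show that for every $b$ there is $y\in\mathcal Y$ with
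\[
\Big|\int\chi\,(\lambda(a^*,b)-\lambda)\dif t\Big|\ge c\,|b-b^*|\,|z| .
\]
Now $\chi\le e^{C\delta T}$, and both $\delta$ and the distance from $\mathcal Y$ to $x_*$ are arbitrarily small. This proves the claim.

\emph{Case (ii).} Put $\mathsf p=\theta g(\cdot,b)$, $\mathsf p_*=\theta^*g$ and $d=\theta-\theta^*$, so that $r=\mathsf p_*-\theta^*$. Let $U^\theta_t=\int_{[0,t]}e^{-\theta(t-s)}\dif N_s$ and $U=U^{\theta^*}$. Then
\[
\dif U_t=(\mu_t+r(t/T)U_t)\dif t+\dif M_t,\qquad U^\theta_t=U_t(1-d\,q_t),\quad q_t=\int_0^te^{-\theta s}\frac{U_{t-s}}{U_t}\dif s .
\]
Fix $x_-<y_0<y_1<x_*$ with $G(y_0)>\frac23G(x_*)$. On $[Ty_0,Tx_*]$ we have $n_T^{2/3}\lessapprox U$, while $\sup|M|\lessapprox n_T^{1/2}$. Apply variation of constants over steps of length at most one, and multiply the resulting ratios. W.h.p., for all $s\le t$ in this interval,
\[
\frac{U_s}{U_t}=\exp\Big(-\int_s^tr(y/T)\dif y\Big)\big(1+O(e^{-cT})\big).
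\]
For $x=t/T\in[y_1,x_*]$, the times before $Ty_0$ contribute $O(e^{-cT})$ to $q_t$, by Lemma~\ref{lem:growth}. Expand $r$ at $x$, noting that $r\ge0$ on $[y_0,x_*]$ and $\theta+r=\mathsf p_*+d$. Uniformly in $\theta$,
\[
q_t=\frac1{\mathsf p_*(x)+d}+\frac{\mathsf p_*'(x)}{T(\mathsf p_*(x)+d)^3}+O(T^{-2}).
\]
Hence $U^\theta\asymp U$, and outside the jump times
\[
\lambda_t(a^*,b)-\lambda_t=\mathsf p\,U^\theta_t-\mathsf p_*U_t=U^\theta_t\Big[\mathsf p-\mathsf p_*-d-\frac dT\,\frac{\mathsf p_*'}{\mathsf p_*(\mathsf p_*+d)}+O\Big(\frac{|d|}{T^2}\Big)\Big].
\]
The polynomial $\mathsf p_*$ is not constant. So the rational function $\mathsf p_*'/(\mathsf p_*(\mathsf p_*+d))$ is non-zero and vanishes at infinity, and is not a polynomial. By compactness in $d$, its norm in $L^1[y_1,x_*]$ is bounded above, and its distance to $\R_{\mathfrak d}[X]$ is bounded below. The norm of the square bracket is therefore at least
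\[
c\big(\|\mathsf p-\mathsf p_*-d\|_{L^1[y_1,x_*]}+|d|/T\big)\ge c\,|b-b^*|/T .
\]
Since $e^{TG(y_1)}\lessapprox U^\theta$ on this interval and $y_1$ is arbitrarily close to $x_*$, the claim follows.
\end{proof}

We now prove the theorem.

\medskip\noindent\emph{Step 1: information and localisation.}
Let $b\to b^*$ along each direction in Lemma~\ref{lem:sep}, and apply the Cauchy--Schwarz inequality. This shows that $n_T\lessapprox$ the smallest eigenvalue of $J_T$. Lemma~\ref{lem:growth} gives $|J_T|\lessapprox n_T$. The first assertion is proved.

By Lemma~\ref{lem:hell}, $\mathsf H_T^2(\hat\vt_T)=O_\Prob(T)$. Hence
\[
\int_0^T|\lambda(\hat\vt_T)-\lambda|\dif t\le C\,\mathsf H_T(\hat\vt_T)\,(T+|N_T|)^{1/2}\lessapprox n_T^{1/2}.
\]
Changing $a$ modifies this integral by at most $CT$, so Lemma~\ref{lem:sep} gives $|\hat b_T-b^*|\lessapprox n_T^{-1/2}$.

\medskip\noindent\emph{Step 2: the likelihood separates.}
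Let $a\in\Theta_a$ and $b=b^*+z$ with $|z|\le n_T^{-2/5}$. Since $\widetilde W\lessapprox\lambda_k$, w.h.p.\ $\lambda_k(\vt)\ge c\lambda_k$ for all these parameters. Also $T^{-1}\int\lambda_k^{-1}\dif N_k\to1$ in $L^2$. Consequently
\[
|\partial_a\partial_b\cL_T(\vt)|\le C\sum_k\int\frac{\widetilde W}{\lambda_k^2}\dif N_k\lessapprox1,\qquad|\partial_b^3\cL_T(\vt)|\lessapprox n_T .
\]
At $\vt^*$, both $\partial_b\cL_T$ and $\partial_b^2\cL_T+J_T$ are terminal values of martingales with brackets $\lessapprox n_T$. By Lenglart's inequality they are $\lessapprox n_T^{1/2}$. Taylor's formula now gives, uniformly over these parameters,
\begin{equation}\label{eq:split}
\cL_T(a,b^*+z)=\cL_T(a,b^*)+z^\top\partial_b\cL_T-\tfrac12z^\top J_Tz+o_\Prob(1).
\end{equation}
W.h.p.\ the maximiser $J_T^{-1}\partial_b\cL_T$ of the quadratic lies in the allowed range. Hence
\[
J_T^{1/2}(\hat b_T-b^*)=J_T^{-1/2}\partial_b\cL_T+o_\Prob(1),
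\]
and $\hat a_T$ maximises $\cL_T(\cdot,b^*)$ up to $o_\Prob(1)$.

\medskip\noindent\emph{Step 3: the baseline.}
The $a$-derivatives of $\log\lambda_k(a,b^*)$ of orders one to three are bounded by $C/\lambda_k$. So those of $T^{-1}\cL_T(\cdot,b^*)$ are w.h.p.\ bounded by a constant. Put $\alpha_k=\mu_k(t/T,a)-\mu_k(t/T)$. For fixed $a$,
\[
\cL_T(a,b^*)-\cL_T(\vt^*)=-\sum_k\int\Big(\alpha_k-\lambda_k\log\Big(1+\frac{\alpha_k}{\lambda_k}\Big)\Big)\dif t+O_\Prob(\sqrt T),
\]
and the integrand is at least $c\,\alpha_k^2/\lambda_k$. If $a\ne a^*$, Lemma~\ref{lem:erg} and Assumption~\ref{ass:sep} show that the left side is w.h.p.\ below $-c(a)T$ for some $c(a)>0$. The Lipschitz bound and compactness give $\hat a_T\to a^*$ in probability.

The bracket of $T^{-1/2}\partial_a\cL_T$ is $T^{-1}\sum_k\int(\partial_a\mu_k)^{\otimes2}\lambda_k^{-1}\dif t$. Its integrand is bounded, tends to $0$ where $G>0$, and is covered by Lemma~\ref{lem:erg} on compact subsets of $\cQ$. So the bracket converges to $I_\cQ$, which is positive definite by Assumption~\ref{ass:sep}. The matrix $-T^{-1}\partial_a^2\cL_T$ differs from this bracket by a martingale term of order $T^{-1/2}$. Taylor's formula yields
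\[
\sqrt T(\hat a_T-a^*)=I_\cQ^{-1}T^{-1/2}\partial_a\cL_T+o_\Prob(1).
\]

\noindent\emph{Step 4: the information is known in advance.}
Let $\tau=T(x_*-\delta)$ and $\tau'=T\min(x_*+\delta,1)$. In this step, the constants $C$ in exponents do not depend on $\delta$. Let $V$ be a coordinate of $\lambda$ or of $\partial_b\lambda$, and let $V^\circ_t=\E[V_t\mid\mathcal F_\tau]$, where $\mathcal F_\tau$ is the history up to $\tau$. Gronwall's lemma gives $|\Psi(t,s)|\le Ce^{C(t-s)}$. By \eqref{eq:res}, for $t\in[\tau,\tau']$, the difference $V_t-V_t^\circ$ is the integral against $\dif M$ over $(\tau,t)$ of a deterministic kernel bounded by $e^{C\delta T}$. Hence, w.h.p.,
\[
\int_\tau^{\tau'}|V_t-V^\circ_t|^2\dif t\le n_Te^{C\delta T}.
\]
By Lemma~\ref{lem:growth}, w.h.p.\ $\lambda_k\ge\underline\lambda:=n_Te^{-C\delta T}$ on $[\tau,\tau']$, and $|\partial_b\lambda_k|\lessapprox n_T$. It follows that, w.h.p., $\partial_b\lambda_k/\sqrt{\lambda_k}$ is within $e^{C\delta T}$ in $L^2[\tau,\tau']$ of the $\mathcal F_\tau$-measurable function
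\[
f_k=(\partial_b\lambda_k)^\circ\big/\sqrt{\lambda_k^\circ\vee\underline\lambda}.
\]
Set $J^\circ=\Id+\sum_k\int_\tau^{\tau'}f_k^{\otimes2}\dif t$, and fix $\delta$ small. Since $x_*$ is the only maximiser of $G$, the times outside $[\tau,\tau']$ contribute w.h.p.\ at most $n_Te^{-cT}$ to $J_T$. Thus, w.h.p.,
\[
|J_T-J^\circ|\le n_T^{1/2}e^{C\delta T}+n_Te^{-cT}\le n_Te^{-c'T}.
\]
Recall that $|J_T^{1/2}-(J^\circ)^{1/2}|\le C|J_T-J^\circ|^{1/2}$. With Step 1 and Lenglart's inequality, we obtain
\[
J_T^{-1/2}\partial_b\cL_T=\sum_k\int_\tau^{\tau'}(J^\circ)^{-1/2}\frac{\partial_b\lambda_k}{\lambda_k}\dif M_k+o_\Prob(1).
\]
The integrand is predictable, because $J^\circ$ is $\mathcal F_\tau$-measurable. It is $\lessapprox n_T^{-1/2}$, so the conditional Lindeberg condition holds. The bracket of this martingale tends to the identity. Its bracket with $T^{-1/2}\partial_a\cL_T$ tends to $0$, since $T^{-1}\int_\tau^{\tau'}\lambda_k^{-1}\dif t\to0$. The jumps of the latter martingale are $O(T^{-1/2})$. By (M3),
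\[
\big(T^{-1/2}I_\cQ^{-1/2}\partial_a\cL_T,\ J_T^{-1/2}\partial_b\cL_T\big)\to\mathcal N(0,\Id_p).
\]
Steps 2 and 3 now give the limit law of the \textsc{mle}. By \eqref{eq:split} and the expansion of Step 3, $2(\cL_T(\hat\vt_T)-\cL_T(\vt^*))$ is the squared Euclidean norm of this vector, up to $o_\Prob(1)$.\qed

\end{document}
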